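\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\X}{\mathcal X}
\newcommand{\I}[1]{\mathbf 1_{\{#1\}}}

\begin{document}

\begin{center}
\Large\bf Depth based trimmed means at every trimming level
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A depth based trimmed mean averages the data over the region where an estimated depth is at least $a$. Cholaquidis, Fraiman, Moreno and Perera obtained its limit law for a general depth when the contour at level $a$ is smooth and non-critical. We describe its distribution at every level and for finite samples, with no regularity assumption on the contour or on the law of the data.

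For a depth with a bounded influence function, the estimation error is close in law to an explicit nonlinear functional of a Brownian bridge. If the influence function does not degenerate near the contour, the Wasserstein distance between the two, after normalization, is $O((\log n/n)^{1/4})$. The exponent $1/4$ is optimal, and the sample space is arbitrary. The result applies to the simplicial, spatial and lens depths.

We deduce necessary and sufficient conditions for root-$n$ consistency and for asymptotic normality, and we compute the limit law at every level of a Morse depth. At the level of a saddle point in the plane, the normalization is $\sqrt n/\log n$.
\end{abstract}

\section{Introduction}

On the real line, the asymptotic theory of the trimmed mean is complete. Stigler \cite{St} found its limit law for every distribution, and gave a necessary and sufficient condition for this law to be normal. In higher dimensions one ranks the observations by a depth function, such as the halfspace depth \cite{Tu}, the simplicial depth \cite{Li} or the spatial depth \cite{VZ}, and discards those of small depth. The retained region is then a random set, and the motion of its boundary contributes to the error at first order.

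Several authors avoid the boundary by using a smooth weight in place of the indicator of the region. This is done by D\"umbgen \cite{Du} for the simplicial depth, by Mass\'e \cite{M04} for the halfspace depth, and by Zuo, Cui and He \cite{ZCH} for general depths. Trimmed means for the projection and halfspace depths are studied in \cite{Z06} and \cite{M09}, and a general theorem that assumes the differentiability of the trimming functional is given in \cite{Z02}. The closest work to ours is that of Cholaquidis, Fraiman, Moreno and Perera \cite{CFMP}. They derive this differentiability from smoothness of the depth, and obtain a limit law for a general depth. A related derivative, at regular values of a smooth function, appears in \cite{CFL}.

Our contribution has three parts. First, we do not differentiate the trimming functional. We keep it nonlinear and show that its argument can be replaced by a Gaussian process. This gives a finite-sample bound at every level, with an optimal exponent (Theorem \ref{main} and Proposition \ref{sharp}). Second, we characterize the levels at which root-$n$ consistency and asymptotic normality hold (Theorem \ref{iff}), which is a multivariate counterpart of Stigler's condition. Third, we find the limit laws at irregular levels, including those at which components of the region appear or merge (Theorem \ref{limit} and Corollary \ref{morse}). We know of no earlier result of these kinds for general depths.

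\subsection{The trimmed mean and its Gaussian model}

Let $X_1,\dots,X_n$ have law $P$ on a measurable space $\X$. Let $P_n$ be their empirical measure and $\G_n=\sqrt n(P_n-P)$. Given a Markov kernel $\kappa$ on $\X$, which may depend on $n$, put
\[
\hat P_n=\frac1n\sum_{i=1}^n\kappa(X_i,\cdot),\qquad Q=\E\hat P_n .
\]
The \emph{empirical version} is $\kappa(y,\cdot)=\delta_y$, for which $\hat P_n=P_n$. The \emph{kernel version} is $\kappa(y,dx)=K_{h_n}(x-y)dx$ on $\R^d$, with $K$ a probability density and $h_n\to0$. In that case $\hat P_n$ has the kernel estimator $\hat f_n$ as its density.

Let $D:\X\to\R$ be a depth, $D_n$ an estimator of it, $a$ a level, and $g:\X\to\R^k$ a measurable function. We study
\[
\Pi=\int g\,\I{D\ge a}\,dP,\qquad \Pi_n=\int g\,\I{D_n\ge a}\,d\hat P_n .
\]
The estimator of \cite{CFMP} corresponds to $g(x)=x$. The choice $g(x)=(x,1)$ also gives the retained mass, by which one may wish to divide. Write
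\[
g_a=g\I{D\ge a},\quad u_n=\sqrt n(D-a),\quad Z_n=\sqrt n(D_n-D),\quad
\chi(u,z)=\I{u+z\ge0}-\I{u\ge0}.
\]
Then $\chi(u,z)=0$ when $|z|<|u|$, and
\begin{equation}\label{dec}
\Pi_n-\Pi=(\hat P_n-P)g_a+\int g\,\chi(u_n,Z_n)\,d\hat P_n .
\end{equation}
We will assume that $Z_n(x)$ is close to $\G_n\psi_x$ for an influence function $\psi_x$. Let $G$ be a $P$-Brownian bridge, that is, a centred Gaussian process on $L^2(P)$ with the covariance of $\G_n$, and let $Z(x)=G\psi_x$. The Gaussian model for \eqref{dec} is
\[
\Gamma_n=n^{-1/2}Gg_a+\int g\,\chi(u_n,Z)\,dP .
\]
Errors are measured on the scale
\[
s_n=n^{-1/2}+\int\omega(u_n)\,dP,\qquad \omega(u)=(1+|u|)^{-2}.
\]
If $\mu(t)=P(|D-a|\le t)$, a dyadic decomposition gives
\begin{equation}\label{dyadic}
s_n\le n^{-1/2}+4\sum_{j\ge0}4^{-j}\mu(2^jn^{-1/2}).
\end{equation}
Thus $s_n$ has order $n^{-1/2}$ when $\mu(t)=O(t)$. At the other extreme, it has order $1$ when $P(D=a)>0$.

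Let $d_W(Y,Y')$ be the supremum of $|\E\varphi(Y)-\E\varphi(Y')|$ over $1$-Lipschitz functions $\varphi$. For the empirical simplicial, spatial and lens depths, our main theorem gives
\begin{equation}\label{headline}
d_W\Big(\frac{\Pi_n-\Pi}{s_n},\frac{\Gamma_n}{s_n}\Big)\le C\Big(\frac{\log n}{n}\Big)^{1/4}
\end{equation}
for every $P$ and every $a$ such that the variance of $\psi_x$ is bounded away from zero for $D(x)$ near $a$.

\begin{remark}
Theorem 13 of \cite{CFMP} assumes that the contour is a finite union of radial graphs, that $D$ is $\mathcal C^2$ with nonsingular radial coordinates, and that $P$ has a continuous density $f$. It also assumes that the normalized error $\hat f_n-f$ converges weakly as a process. For kernel estimators with vanishing bandwidth this last assumption does not hold with a nondegenerate limit, because the errors at distinct points are asymptotically independent; see \cite{Stu}. Theorem \ref{main} uses none of these assumptions. It does require independent data, which \cite{CFMP} does not. Proposition \ref{other} therefore extends our limit laws to the abstract density estimators of \cite{CFMP}.
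\end{remark}

\subsection{Road map}

Section \ref{hyp} states the hypotheses and checks them for standard depths. Section \ref{bdry} replaces the random measure in the last term of \eqref{dec} by its mean. Section \ref{inv} proves an invariance principle for sums of indicators, and contains the main new tool. These two steps are combined in Section \ref{approx}. Limit laws are derived in Section \ref{asy}.

\section{Main hypotheses}\label{hyp}

We write $\|\cdot\|_2$ for the norm of $L^2(P)$, $\|Q-P\|$ for the total variation norm, and $\kappa\phi(y)=\int\phi(x)\kappa(y,dx)$. The effect of smoothing is measured by
\[
\epsilon_n=\|Q-P\|+n^{-1/2}\|\kappa g_a-g_a\|_2,
\]
which is zero for the empirical version. The finite-sample bound uses two hypotheses.

\begin{itemize}
\item[\textbf{(A1)}] The $X_i$ are independent and $\|g\|\le1$. The function $D$ is measurable, and $D_n(x)$ is a measurable function of $(x,X_1,\dots,X_n)$ that is symmetric in the observations.
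\item[\textbf{(A2)}] There are a constant $b\ge2$ and measurable functions $(x,y)\mapsto\psi_x(y)$ and $\rho_n\ge0$ such that, for all $x$ and $y$, we have $|\psi_x(y)|\le b$, $P\psi_x=0$ and
\begin{equation}\label{rho}
\E\big[(Z_n(x)-\G_n\psi_x)^2\mid X_1=y\big]\le\rho_n(x)^2\le b^2 .
\end{equation}
\end{itemize}

Condition \eqref{rho} concerns one point $x$ at a time. We do not assume that $D_n$ converges uniformly, or that the depth regions form a Donsker class. The functions $\psi_x$ span a separable subspace of $L^2(P)$. Expanding them in an orthonormal basis gives a jointly measurable version of $Z$, which we use throughout.

A third hypothesis is needed only for the limit laws. Put $C_a=\{D=a\}$.

\begin{itemize}
\item[\textbf{(A3)}] $\X$ is a metric space with its Borel sets, $D$ and $g$ are continuous, and $\{|D-a|\le\delta\}$ is compact for some $\delta>0$. The map $x\mapsto\psi_x\in L^2(P)$ is continuous at each point of $C_a$. Moreover $\sqrt n\,\epsilon_n\to0$, and $\rho_n(x)\to0$ as $n\to\infty$ and $D(x)\to a$ jointly.
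\end{itemize}

Many depths have the form
\begin{equation}\label{V}
D(x,P)=\int\Psi(x;y_1,\dots,y_m)\,P(dy_1)\cdots P(dy_m),
\end{equation}
with $\Psi$ measurable, symmetric in the $y_i$, and $|\Psi|\le2$. Examples are the simplicial and spherical depths, the lens depth on a separable metric space, and the band depths for curves. The spatial depth on a separable Hilbert space is $1-\|\theta(x)\|$, where $\theta(x)=\E S(x-X_1)$, $S(z)=z/\|z\|$ and $S(0)=0$. It has the same family of regions as $1-\|\theta(x)\|^2$, which is \eqref{V} with $\Psi=1-\langle S(x-y_1),S(x-y_2)\rangle$. We always use it in this second form.

\begin{lem}\label{Vlem}
Let the $X_i$ be independent, and let $D=D(\cdot,P)$ and $D_n=D(\cdot,\hat P_n)$ be given by \eqref{V}. Then the first inequality in \eqref{rho} holds with
\begin{align*}
\psi_x(y)&=m\big(\E\Psi(x;y,X_2,\dots,X_m)-D(x)\big),\\
\rho_n(x)&=C_m\big(n^{-1/2}+\sqrt n\|Q-P\|+\|\kappa\psi_x-\psi_x\|_2\big).
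\end{align*}
In particular, for every $P$ the empirical version satisfies \textbf{(A2)} with $\rho_n=bn^{-1/2}$, where $b$ depends only on $m$.
\end{lem}

\begin{proof}
Expand $D(x,\hat P_n)$ in powers of $\hat P_n-P$. The linear term is
\[
\hat P_n\psi_x=(P_n-P)\psi_x+(P_n-P)(\kappa\psi_x-\psi_x)+(Q-P)\psi_x .
\]
In a term of order $j\ge2$, replace $\hat P_n-P$ by $\hat P_n-Q$, at a cost of $C_m\|Q-P\|$. The second moment of the resulting term is $n^{-2j}$ times a sum of bounded expectations indexed by $2j$-tuples of observations. Such an expectation is zero if some index occurs exactly once, and at most $C_mn^j$ tuples remain. The second moment is therefore at most $C_mn^{-2}$. This proves the bound without the conditioning. Changing $X_1$ changes $Z_n(x)$ and $\G_n\psi_x$ by at most $C_mn^{-1/2}$, so the conditional bound follows.
\end{proof}

\begin{remark}\label{ex}
Let $P$ have a density $f$ on $\R^d$, let $a>0$, and let $g$ be continuous.
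\begin{enumerate}
\item For the simplicial and spatial depths, $\Psi$ is continuous at any given $x$ for almost all $(y_1,\dots,y_m)$. Hence $D$ and $x\mapsto\psi_x$ are continuous. Since $D$ vanishes at infinity, the empirical version satisfies \textbf{(A3)}.

The kernel version satisfies \textbf{(A2)} and \textbf{(A3)} if $\sqrt n\,\|K_{h_n}*f-f\|_{L^1}\to0$. Indeed, $\|\kappa\phi-\phi\|_2\to0$ for each bounded measurable $\phi$. The bound $\|\kappa\phi\|_2^2\le\|\phi\|_2^2+\|\phi\|_\infty^2\|Q-P\|$ makes this convergence uniform over $\phi=\psi_x$ with $x$ in a compact set. For example, it suffices that $K$ be symmetric with finite variance, $f\in W^{2,1}$ and $nh_n^4\to0$.

\item For the empirical halfspace depth, let $H(x,v)=\{y:\langle y-x,v\rangle\ge0\}$ for unit vectors $v$. Choose a measurable minimizer $v_x$ of $PH(x,\cdot)$, and put $\psi_x=\mathbf 1_{H(x,v_x)}-D(x)$. If $\hat v_x$ minimizes $P_nH(x,\cdot)$, then
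\[
\G_nH(x,\hat v_x)\le Z_n(x)\le\G_nH(x,v_x).
\]
Halfspaces form a VC class, so $\sup_H|\G_nH|$ has bounded moments of every order. This gives \textbf{(A2)}, the conditioning being handled as in Lemma \ref{Vlem}. Suppose that $v_x$ is unique for each $x\in C_a$. If $x_n\to x\in C_a$, then $v_{x_n}$ and $\hat v_{x_n}$ tend to $v_x$ in probability. The asymptotic equicontinuity of $\G_n$ then gives \textbf{(A3)}.

\item These three depths satisfy $D(x,P')\le C_d\int\min(1,\|y\|/\|x\|)\,P'(dy)$ for every law $P'$. So a fixed ball contains $\{D\ge a\}$ and, with probability tending to one, $\{D_n\ge a\}$. After truncation and scaling, the weak limits below therefore apply to $g(x)=x$ with no moment condition.
\end{enumerate}
\end{remark}

In Sections \ref{bdry} to \ref{approx} we fix $\sigma>0$ and take $n\ge6$. Unless otherwise stated, the positive constants $c$ and $C$ in those sections depend only on $b$, $\sigma$ and $k$.

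\section{On the boundary term}\label{bdry}

Since the law of $D(X_1)$ is arbitrary, we cannot use it to bound the probability that a point is almost tied with the threshold. We use the randomness of the estimated depth instead.

\begin{lem}\label{small}
Let $n^{-1/2}\le\eta\le1$ and $u\in\R$.
\begin{itemize}
\item[(a)] Let $V$ be a sum of between $n-2$ and $n$ independent centred variables, each bounded by $3b/\sqrt n$ and with variance at least $\sigma^2/n$. Then $\E e^{-|u+V|/(2\eta)}\le C\eta\,\omega(u)^2$.
\item[(b)] If $V\sim N(0,\varsigma^2)$ with $0<\varsigma\le b$, then $\E e^{-|u+V|/(2\eta)}\le C\eta\,\varsigma^{-1}\omega(u)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Split $V=V'+V''$ into independent sums of at least $n/4$ terms each. By the Berry--Esseen inequality, each of them falls in a given interval of length $2t$ with probability at most $Ct$, provided $t\ge n^{-1/2}$. Put $t_u=\max(1,|u|/2)$. We claim that
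\[
\PP(|u+V|\le t)\le Cte^{-cu^2},\qquad \eta\le t\le t_u .
\]
For $|u|\le2$ this follows by conditioning on $V'$. For $|u|>2$ the event forces one of $|V'|$, $|V''|$ to be at least $|u|/4$. Apply Hoeffding's inequality to that sum and, conditionally on it, the interval bound to the other. Hence
\[
\E e^{-|u+V|/(2\eta)}=\int_0^\infty e^{-y}\,\PP(|u+V|\le2\eta y)\,dy\le C\eta e^{-cu^2}+e^{-t_u/(2\eta)}\le C\eta\,\omega(u)^2 .
\]
(b) The density of $V$ at $y$ is at most $C\varsigma^{-1}\omega(y)\le C\varsigma^{-1}\omega(u)(1+|u+y|)^2$. Integrate this bound against $e^{-|u+y|/(2\eta)}$.
\end{proof}

Given $\eta\in[n^{-1/4},1]$, let $N$ be the set of points at which the linear approximation of the depth is degenerate or inaccurate:
\[
N=\{x:\|\psi_x\|_2<\sigma\ \text{ or }\ \rho_n(x)>b\eta^2\}.
\]
Its contribution is measured by
\begin{equation}\label{Rn}
R_n=\int_N\min\Big(1,\frac{\gamma_n^2}{u_n^2}\Big)dP,\qquad \gamma_n(x)=\|\psi_x\|_2+\rho_n(x)+bn^{-1/2}\le3b .
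\end{equation}
We also put
\[
W(x)=\G_n\psi_x,\qquad T(v)=\int_{N^c}g\,\chi(u_n,v)\,dQ,\qquad s=n^{-1/2}+\int\omega(u_n)\,dQ\le s_n+\epsilon_n .
\]
Step 2 of the next proof is the leave-two-out computation used for deleted estimates in \cite{DW}. See \cite{CSA} for its use in place of a Donsker condition.

\begin{prop}\label{bahadur}
Under \textbf{(A1)} and \textbf{(A2)},
\[
\E\big\|\Pi_n-\Pi-n^{-1/2}\G_ng_a-T(W)\big\|\le C(\eta s+\epsilon_n)+R_n .
\]
\end{prop}

\begin{proof}
The first term of \eqref{dec} differs from $n^{-1/2}\G_ng_a$ by $(P_n-P)(\kappa g_a-g_a)+(Q-P)g_a$, whose expected norm is at most $\epsilon_n$. The second term is
\begin{equation}\label{second}
\frac1n\sum_{i=1}^n\int g(x)\,\chi(u_n(x),Z_n(x))\,\kappa(X_i,dx).
\end{equation}
We have $\E[Z_n(x)^2\mid X_i]\le\gamma_n(x)^2$. By Chebyshev's inequality, the part of \eqref{second} over $N$ has expected norm at most $R_n+\epsilon_n$. It remains to treat $N^c$. Let $W^i$ be $W$ with the summand of $X_i$ removed, and let $W^{ij}$ be $W$ with the summands of $X_i$ and $X_j$ removed.

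\emph{Step 1: replacing $Z_n$ by $W^i$.} Fix $x\notin N$, and write $u=u_n(x)$, $V=W^i(x)$ and $r=Z_n(x)-V$. Then $V$ is independent of $X_i$, and $\E[r^2\mid X_i]\le4b^2\eta^4$. If $\chi(u,V+r)\ne\chi(u,V)$, then $|u+V|\le|r|$, so one of the following events occurs:
\[
\{|u+V|\le\eta\},\qquad\{|r|\ge\max(\eta,|u|/2)\},\qquad\{|r|>\eta,\ |V|\ge|u|/2\}.
\]
Given $X_i$, each has probability at most $C\eta\,\omega(u)$. For the first, use Lemma \ref{small}(a). For the second, use Chebyshev's inequality. For the third, the Cauchy--Schwarz inequality gives the bound $2b\eta\,\PP(|V|\ge|u|/2)^{1/2}$, and Hoeffding's inequality applies.

Thus, up to an error of expected norm at most $C\eta s$, the part of \eqref{second} over $N^c$ equals
\[
\frac1n\sum_{i=1}^n\big(\Delta_i+T(W^i)\big),\qquad
\Delta_i=\int_{N^c}g\,\chi(u_n,W^i)\,d\big(\kappa(X_i,\cdot)-Q\big).
\]

\emph{Step 2: the average of the $\Delta_i$.} The variable $\Delta_i$ is centred given $(X_l)_{l\ne i}$, and
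\[
\E\|\Delta_i\|^2\le\int\E|\chi(u_n,W^i)|\,dQ\le Cs .
\]
Define $\Delta_{ij}$ in the same way as $\Delta_i$, with $W^{ij}$ in place of $W^i$. It does not involve $X_j$, and it is also centred given $(X_l)_{l\ne i}$. Therefore
\[
\E\langle\Delta_1,\Delta_2\rangle=\E\langle\Delta_1-\Delta_{12},\,\Delta_2-\Delta_{21}\rangle .
\]
Let $J(x)$ be the indicator of the event $|u_n(x)+W^{12}(x)|\le b/\sqrt n$. Then
\[
\|\Delta_1-\Delta_{12}\|\le\int_{N^c}J\,d\big(\kappa(X_1,\cdot)+Q\big),
\]
and the same holds with the indices exchanged. These two bounds are independent given $X_3,\dots,X_n$. For $x,y\notin N$, Lemma \ref{small}(a) with $\eta=n^{-1/2}$ gives
\[
\E[J(x)J(y)]\le\big(\E J(x)\,\E J(y)\big)^{1/2}\le Cn^{-1/2}\omega(u_n(x))\,\omega(u_n(y)).
\]
Hence $|\E\langle\Delta_1,\Delta_2\rangle|\le4\,\E(\int_{N^c}J\,dQ)^2\le Cn^{-1/2}s^2$. Since $s\ge n^{-1/2}$, we obtain
\[
\E\Big\|\frac1n\sum_i\Delta_i\Big\|^2\le\frac{Cs}{n}+Cn^{-1/2}s^2\le C\eta^2s^2 .
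\]

\emph{Step 3: replacing $W^i$ by $W$.} As $|W-W^i|\le b/\sqrt n$, the same use of Lemma \ref{small}(a) gives $\E\|T(W^i)-T(W)\|\le Cn^{-1/2}s$.
\end{proof}

\section{On weighted sums of indicators}\label{inv}

Let $\lambda\ge0$, $c_1,\dots,c_M\in\R^k$ and $t_1,\dots,t_M\in\R$. For $z=(l,v)\in\R^k\times\R^M$ and $\eta>0$, put
\[
H(z)=\lambda l+\sum_{j=1}^Mc_j\I{t_j+v_j\ge0},\qquad
U(z)=\lambda\eta+\sum_{j=1}^M\|c_j\|\,e^{-|t_j+v_j|/(2\eta)} .
\]
We need a smooth approximation of $\varphi\circ H$ for a Lipschitz function $\varphi$. Smoothing $\varphi$ and the indicators separately multiplies the two losses in the derivatives. We avoid this by leaving $\varphi$ unchanged and adding a common random shift to all the coordinates $v_j$. Below, $\|\nabla^rF\|_1$ is the sum of $|\partial_{i_1}\cdots\partial_{i_r}F|$ over all $r$-tuples of coordinates.

\begin{lem}\label{smooth}
For every $1$-Lipschitz $\varphi:\R^k\to\R$ there is a smooth function $F$ such that
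\[
|F-\varphi\circ H|\le CU,\qquad\|\nabla^rF\|_1\le C\eta^{-r}U,\quad r=1,\dots,4,
\]
where $C$ depends only on $k$.
\end{lem}

\begin{proof}
By translation and scaling we may take $t_j=0$ and $\eta=1$. Let $w_1,\dots,w_{2k}$ be the coordinate vectors of $\R^k$ and their negatives. Write $c_j=\sum_\alpha c_{j\alpha}w_\alpha$ with $0\le c_{j\alpha}\le\|c_j\|$, and discard each $\alpha$ for which all the $c_{j\alpha}$ vanish. Let $L(y)=1/(1+e^{-y})$. Let the variables $\zeta_\alpha$ and the coordinates of $\zeta_0\in\R^k$ be independent, with distribution function $L$. Define
\[
\Xi_0=l+\zeta_0,\qquad\Xi_\alpha=\sum_jc_{j\alpha}L(v_j+\zeta_\alpha),\qquad
\tilde\varphi(\Xi)=\varphi\Big(\lambda\Xi_0+\sum_\alpha\Xi_\alpha w_\alpha\Big),
\]
and let $F(z)=\E\tilde\varphi(\Xi)$. For independent logistic variables $\zeta,\zeta'$ we have
\[
\E|L(y+\zeta)-\I{y\ge0}|=\PP(\zeta+\zeta'>|y|)\le Ce^{-|y|/2}.
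\]
Consequently
\begin{equation}\label{osc}
\E|\tilde\varphi(\Xi)-\varphi(H(z))|\le CU(z),
\end{equation}
which proves the first assertion.

The vector $\Xi$ has a positive product density $p(\cdot\,;z)$ on the set $\R^k\times\prod_\alpha(0,\sum_jc_{j\alpha})$, and this set does not depend on $z$. We claim that
\begin{equation}\label{score}
\|\nabla_z^r\log p\|_1\le C,\qquad r=1,\dots,4 .
\end{equation}
For the factors that come from $\Xi_0$, this holds because $(\log L')'=1-2L$ and its derivatives are bounded. Now fix $\alpha$ and a value $y$ of $\Xi_\alpha$. Let $q(v)$ be the unique solution of $\sum_jc_{j\alpha}L(v_j+q)=y$. It is smooth by the implicit function theorem. The density of $\Xi_\alpha$ at $y$ is $L'(q)/A$, where $A=\sum_jc_{j\alpha}L'(v_j+q)$. For $m\ge1$ put
\[
\pi_{j,m}=c_{j\alpha}L^{(m)}(v_j+q)/A .
\]
Since $|L^{(m)}|\le C_mL'$, we have $\sum_j|\pi_{j,m}|\le C_m$. Differentiating with respect to $v_i$ gives
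\begin{gather*}
\partial_iq=-\pi_{i,1},\qquad\partial_i\log A=\pi_{i,2}-\pi_{i,1}\sum_j\pi_{j,2},\\
\partial_i\pi_{j,m}=\pi_{j,m+1}(\delta_{ij}-\pi_{i,1})-\pi_{j,m}\,\partial_i\log A .
\end{gather*}
Let $B_{r,m}=\sum_j\|\nabla^r\pi_{j,m}\|_1$. By these identities and Leibniz's rule, $B_{r+1,m}$ is at most a fixed polynomial in the $B_{r',m'}$ with $r'\le r$ and $m'\le m+1$. By induction on $r$, each $B_{r,m}$ is bounded by a constant that depends only on $r$ and $m$. The same then holds for $\|\nabla^rq\|_1$, $\|\nabla^r\log A\|_1$ and $\|\nabla^r\log L'(q)\|_1$ with $r\ge1$. This proves \eqref{score}.

It follows that $\|\nabla_z^rp\|_1\le Cp$ and $p(\cdot\,;z')\le e^{C\|z-z'\|_\infty}p(\cdot\,;z)$. We may therefore differentiate under the integral sign. As $\int\nabla_z^rp=0$,
\[
\nabla^rF(z)=\int\big(\tilde\varphi(y)-\varphi(H(z))\big)\nabla_z^rp(y;z)\,dy,
\]
and \eqref{osc} gives the second assertion.
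\end{proof}

We now compare with a Gaussian vector in two stages: a Lindeberg replacement that preserves three moments, and then an interpolation based on a Stein kernel. This scheme, including the choice of multipliers, comes from work on maxima of high-dimensional sums \cite{DZ,Ko,CCKK}. Lemma \ref{smooth} takes the place of the smoothed maximum used there.

\begin{prop}\label{invariance}
Let $M\le n^2$, and let $Y_1,\dots,Y_n$ be i.i.d.\ centred vectors in $\R^k\times\R^M$ with $\|Y_i\|_\infty\le b$ and covariance $\Sigma$. Suppose that each of the last $M$ coordinates has variance at least $\sigma^2$. If $S=n^{-1/2}\sum_iY_i$ and $S^*\sim N(0,\Sigma)$, then
\[
d_W\big(H(S),H(S^*)\big)\le C\Big(\frac{\log n}n\Big)^{1/4}\bar s,\qquad\bar s=\lambda+\sum_j\|c_j\|\,\omega(t_j).
\]
\end{prop}

\begin{proof}
Put $\eta=(\log n/n)^{1/4}$, fix a $1$-Lipschitz $\varphi$, and take $F$ from Lemma \ref{smooth}. By Lemma \ref{small}, both $\E U(S)$ and $\E U(S^*)$ are at most $C\eta\bar s$. So it suffices to show that $|\E F(S)-\E F(S^*)|\le C\eta\bar s$.

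Let $\xi$ have density proportional to $(1+y)^{-1/2}(3-y)^{1/2}$ on $(-1,3)$, and let $\tau(y)=(1+y)(3-y)/2$. Integration by parts gives
\begin{equation}\label{stein}
\E[\xi\phi(\xi)]=\E[\tau(\xi)\phi'(\xi)]
\end{equation}
for smooth $\phi$. Taking $\phi(y)=1,y,y^2$ shows that $\E\xi=0$ and $\E\xi^2=\E\xi^3=\E\tau(\xi)=1$. Take copies $\xi_1,\dots,\xi_n$ of $\xi$ such that the $\xi_i$, the $Y_i$ and $S^*$ are all independent. Put $S'=n^{-1/2}\sum_i\xi_iY_i$.

\emph{From $S$ to $S'$.} Let $V_i=n^{-1/2}(\sum_{j<i}\xi_jY_j+\sum_{j>i}Y_j)$. Expand $F(V_i+n^{-1/2}Y_i)$ and $F(V_i+n^{-1/2}\xi_iY_i)$ about $V_i$. The terms of order at most three have equal expectations. Since $U(z')\le e^{\|z-z'\|_\infty/(2\eta)}U(z)$, both remainders are at most $Cn^{-2}\eta^{-4}U(V_i)$. Lemma \ref{small}(a) gives $\E U(V_i)\le C\eta\bar s$. Summing over $i$,
\[
|\E F(S)-\E F(S')|\le Cn^{-1}\eta^{-3}\bar s\le C\eta\bar s .
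\]

\emph{From $S'$ to $S^*$.} For $0<t<1$, let
\[
S_t=\sqrt t\,S'+\sqrt{1-t}\,S^*,\qquad\hat\Sigma=\frac1n\sum_i\tau(\xi_i)Y_iY_i^\top,
\]
and let $\Theta$ be the largest absolute entry of $\hat\Sigma-\Sigma$. Hoeffding's inequality and a union bound give $\E\Theta^2\le C(\log n)/n=C\eta^4$. By \eqref{stein} and Gaussian integration by parts,
\[
\Big|\frac d{dt}\E F(S_t)\Big|=\frac12\big|\E\langle\nabla^2F(S_t),\hat\Sigma-\Sigma\rangle\big|\le C\eta^{-2}\,\E[\Theta\,U(S_t)] .
\]
Let $S'_j$ be the coordinate of $S'$ that corresponds to $v_j$. Condition on all the $\xi_i$ and $Y_i$, and apply Lemma \ref{small}(b) together with $\omega(t_j+\sqrt tS'_j)\le\omega(t_j)(1+|S'_j|)^2$. This gives
\[
\E[\Theta\,U(S_t)]\le\lambda\eta\,\E\Theta+\frac{C\eta}{\sqrt{1-t}}\sum_j\|c_j\|\,\omega(t_j)\,\E\big[\Theta(1+|S'_j|)^2\big]\le\frac{C\eta^3\bar s}{\sqrt{1-t}},
\]
where the last step uses the Cauchy--Schwarz inequality and $\E|S_j'|^4\le C$. Integrating over $t$ gives $|\E F(S')-\E F(S^*)|\le C\eta\bar s$.
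\end{proof}

\section{Gaussian approximation at every level}\label{approx}

We can now prove the main result.

\begin{thm}\label{main}
Assume \textbf{(A1)} and \textbf{(A2)}. Let $a\in\R$, $n\ge6$, $\sigma>0$ and $(\log n/n)^{1/4}\le\eta\le1$, and define $R_n$ by \eqref{Rn}. Then
\[
d_W(\Pi_n-\Pi,\Gamma_n)\le C(\eta s_n+\epsilon_n)+2R_n,
\]
where $C$ depends only on $b$, $\sigma$ and $k$.

In particular, consider the empirical version of a depth of the form \eqref{V}, and suppose that $\|\psi_x\|_2\ge\sigma$ for $P$-almost every $x$ with $|D(x)-a|\le\delta$. Then \eqref{headline} holds with a constant that depends only on $m$, $\sigma$, $\delta$ and $k$.
\end{thm}

\begin{remark}
The constants do not otherwise depend on $\X$, $P$ or $a$. So the dimension of the data, their law and the level may all vary with $n$.

The term $R_n$ cannot be omitted. Take the empirical spatial depth on $\R$, with $P$ uniform on $\{-1,0,1\}$, $a=1$ and $g=1$. Then $\psi_0=0$ and $D(0)=1$, while $D_n(0)<1$ with probability tending to one. Hence $\Pi_n-\Pi\to-1/3$ and $\Gamma_n\to0$ in probability.
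\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
By Chebyshev's inequality on $N$,
\[
\E\|\Gamma_n-n^{-1/2}Gg_a-T(Z)\|\le R_n+\epsilon_n .
\]
In view of Proposition \ref{bahadur} and the bound $s\le s_n+\epsilon_n$, it remains to prove that
\begin{equation}\label{left}
d_W\big(n^{-1/2}\G_ng_a+T(W),\ n^{-1/2}Gg_a+T(Z)\big)\le C\eta s .
\end{equation}
Let $M=n^2$, and draw $x_1,\dots,x_M$ independently from $Q$, independently of everything else. Put
\[
T_M(v)=\frac1M\sum_{j:\,x_j\notin N}g(x_j)\,\chi(u_n(x_j),v(x_j)).
\]
For $v=W$ and for $v=Z$, conditioning on $v$ gives $\E\|T_M(v)-T(v)\|\le M^{-1/2}=1/n\le\eta s$.

Now condition on the $x_j$ and keep only those outside $N$. Apply Proposition \ref{invariance} with
\[
\lambda=n^{-1/2},\quad c_j=\frac{g(x_j)}M,\quad t_j=u_n(x_j),\quad Y_i=\big(g_a(X_i)-Pg_a,\ (\psi_{x_j}(X_i))_j\big).
\]
With $T_M$ in place of $T$, the two variables in \eqref{left} have the laws of $H(S)$ and $H(S^*)$, shifted by the same constant. The mean of $\bar s$ over the $x_j$ is at most $s$. This proves \eqref{left}.

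For the second statement, take $\eta=(\log n/n)^{1/4}$. Then $\epsilon_n=0$, and $\rho_n\le b\eta^2$ by Lemma \ref{Vlem}. Hence $|u_n|\ge\delta\sqrt n$ almost everywhere on $N$, and $R_n\le9b^2/(\delta^2n)\le9b^2\delta^{-2}\eta s_n$.
\end{proof}

The next example shows that the exponent in \eqref{headline} cannot be improved. We do not know whether the logarithmic factor is needed.

\begin{prop}\label{sharp}
Take the empirical simplicial depth on $\R$, with $P$ uniform on $[0,1]$, $a=3/8$ and $g=1$. Then \eqref{headline} applies, and its left-hand side is at least $cn^{-1/4}$ for all large $n$.
\end{prop}

\begin{proof}
Here $D(x)=2x(1-x)$, $\{D\ge a\}=[1/4,3/4]$ and $Z(x)=D'(x)B(x)$, where $B(x)=G\mathbf 1_{[0,x]}$. The variance of $Z$ is bounded below near $1/4$ and $3/4$, so \eqref{headline} applies. By \eqref{dyadic}, $s_n$ has order $\varepsilon:=n^{-1/2}$. The value $D_n(X_i)$ depends only on the rank of $X_i$, so $\Pi_n-\Pi$ is almost surely equal to a constant $y_n$.

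Let $I=[1/4-2\varepsilon,1/4]$. Let $\phi$ equal $(2\varepsilon)^{-1/2}$ on the left half of $I$, $-(2\varepsilon)^{-1/2}$ on the right half, and $0$ elsewhere. Then $\xi=G\phi$ is standard normal. We have $B(x)=B_0(x)+h(x)\xi$, where $B_0$ is independent of $\xi$ and $h(x)=\int_0^x\phi$. The function $h$ is nonnegative, vanishes outside the interior of $I$, and has integral $\varepsilon^{3/2}/\sqrt2$.

In particular $Gg_a=B(3/4)-B(1/4)$ is independent of $\xi$, and so is $Z(x)$ for $x\notin I$. For $x\in I$, the inequality $u_n(x)+Z(x)\ge0$ reads $B(x)\ge t_x$, where $t_x=(a-D(x))/(\varepsilon D'(x))\in[0,2]$. Therefore
\[
\E|\Gamma_n-y_n|\ge\E[\Gamma_n\operatorname{sign}\xi]=\frac12\int_I\PP\big(|B_0(x)-t_x|\le h(x)|\xi|\big)\,dx\ge c\int_Ih .
\]
The last step holds because the variance of $B_0(x)$ tends to $3/16$ uniformly on $I$. Dividing by $s_n$ gives the result.
\end{proof}

\section{Asymptotic distribution for trimmed means}\label{asy}

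We now fix $P$ and $a$ and let $n\to\infty$. The limit laws are governed by the way in which $P$ accumulates on the two sides of the contour.

To keep the two sides apart, let $\R^*$ be the disjoint union of the closed half-lines $(-\infty,0^-]$ and $[0,\infty)$. The point $0^-$ counts as $0$ in sums and absolute values, but $\I{u\ge0}=0$ at $u=0^-$. Given numbers $v_n>0$, let $\Lambda_n$ be $v_n$ times the law of $(X_1,u_n(X_1))$ on $\X\times\R^*$. We write $\Lambda_n\to\Lambda$ if the integrals of all bounded continuous functions that vanish for large $|u|$ converge.

If $v_ns_n$ is bounded, then so are $v_n/\sqrt n$ and $\int\omega(u)\,d\Lambda_n$. By the compactness in \textbf{(A3)}, every subsequence then has a further subsequence along which
\begin{equation}\label{blow}
v_n/\sqrt n\to c_0\in[0,\infty),\qquad\Lambda_n\to\Lambda .
\end{equation}
The measure $\Lambda$ is carried by $C_a\times\R^*$, and $\int\omega\,d\Lambda<\infty$. So if $\|\psi_x\|_2>0$ on $C_a$, the next theorem with $v_n=1/s_n$ describes every subsequential limit of $(\Pi_n-\Pi)/s_n$.

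\begin{thm}\label{limit}
Assume \textbf{(A1)} to \textbf{(A3)}. Suppose that, along a subsequence, $v_ns_n$ is bounded and \eqref{blow} holds. Suppose also that $\Lambda\{(x,u):\|\psi_x\|_2=|u|=0\}=0$. Then, along that subsequence, $v_n(\Pi_n-\Pi)$ converges in $d_W$ to
\begin{equation}\label{law}
c_0\,Gg_a+\mathcal B(g),\qquad\mathcal B(g)=\int g(x)\,\chi(u,Z(x))\,\Lambda(dx,du).
\end{equation}
\end{thm}

\begin{proof}
Fix $\sigma,\eta\in(0,1)$. By \textbf{(A3)}, there is $\delta'>0$ such that $\rho_n\le\min(\sigma,b\eta^2)$ on $\{|D-a|\le\delta'\}$ for large $n$. The points of $N$ in this band then satisfy $\|\psi_x\|_2<\sigma$ and, for large $n$, $\gamma_n\le3\sigma$. The points outside the band contribute $O(1/n)$ to $R_n$. Since $9\sigma^2/u^2\le36\sigma\omega(u)$ for $|u|\ge\sqrt\sigma$, the portmanteau theorem gives
\[
\limsup_n v_nR_n\le\Lambda\{\|\psi_x\|_2\le\sigma,\ |u|\le\sqrt\sigma\}+36\sigma\sup_nv_ns_n .
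\]
Apply Theorem \ref{main}, and let $n\to\infty$, then $\eta\to0$, then $\sigma\to0$. We obtain $v_nd_W(\Pi_n-\Pi,\Gamma_n)\to0$.

It remains to show that $\int g\,\chi(u,Z)\,d\Lambda_n\to\mathcal B(g)$ in $L^1(\PP)$. Regard $(x,u)\mapsto g(x)\chi(u,Z(x))$ as a map into $L^1(\PP;\R^k)$. It is continuous at each point of $C_a\times\R^*$ where $\PP(u+Z(x)=0)=0$, and hence $\Lambda$-almost everywhere. Its norm is at most $2e^{-u^2/(2b^2)}=o(\omega(u))$, so large values of $|u|$ contribute uniformly little. After a continuous cut-off in $u$, the measures $\Lambda_n$ converge weakly on a compact set. Skorokhod's representation and dominated convergence then give the convergence of the Bochner integrals.
\end{proof}

For example, suppose that $P(C_a)>0$ and $\|\psi_x\|_2>0$ on $C_a$. Taking $v_n=1$ shows that $\Pi_n-\Pi$ converges in law to $-\int_{C_a}g\,\I{Z<0}\,dP$.

To treat other levels we use the measures
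\[
\nu_t^+=t^{-1}P(\,\cdot\cap\{a\le D<a+t\}),\qquad\nu_t^-=t^{-1}P(\,\cdot\cap\{a-t\le D<a\}).
\]
We write $Z_+$ and $Z_-$ for the positive and negative parts of $Z$.

\begin{lem}\label{shell}
Assume \textbf{(A1)} to \textbf{(A3)}. Let $\ell(t)=1$ or $\ell(t)=\log(1/t)$, and suppose that $\nu_t^\pm/\ell(t)$ converge weakly to finite measures $\nu^\pm$ as $t\downarrow0$. Then Theorem \ref{limit} applies along the whole sequence with $v_n=\sqrt n/\ell(n^{-1/2})$, and
\[
\mathcal B(g)=\int gZ_+\,d\nu^--\int gZ_-\,d\nu^+ .
\]
\end{lem}

\begin{proof}
We have $\mu(t)=O(t\ell(t))$ as $t\downarrow0$, so $v_ns_n$ is bounded by \eqref{dyadic}. For $z>0$ and bounded continuous $\phi$,
\[
\int\phi(x)\I{0\le u<z}\,d\Lambda_n=\frac{z}{\ell(n^{-1/2})}\int\phi\,d\nu^+_{z/\sqrt n}\longrightarrow z\int\phi\,d\nu^+,
\]
and similarly on the negative side. So every limit $\Lambda$ equals $\nu^+\otimes du$ on the positive half-line and $\nu^-\otimes du$ on the negative one. In particular it gives no mass to $|u|=0$. Integrating $\chi$ in $u$ gives the formula.
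\end{proof}

The next theorem concerns all bounded continuous $g$ at once. For a single $g$ the conditions need not be necessary, since $g$ may vanish near the contour.

\begin{thm}\label{iff}
Assume that \textbf{(A1)} to \textbf{(A3)} hold for every continuous $g$ with $\|g\|\le1$, and that $\|\psi_x\|_2>0$ on $C_a$.
\begin{itemize}
\item[(i)] The sequence $\sqrt n(\Pi_n-\Pi)$ is bounded in probability for every bounded continuous $g$ if and only if $P(|D-a|\le t)=O(t)$ as $t\downarrow0$.
\item[(ii)] It has a centred normal limit, possibly degenerate, for every bounded continuous $g$ if and only if $\nu_t^+$ and $\nu_t^-$ converge weakly to the same finite measure $\nu$. The covariance of the limit is then that of
\begin{equation}\label{IF}
g_a(X_1)+\int g(x)\,\psi_x(X_1)\,\nu(dx).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Sufficiency in (i) follows from \eqref{dyadic} and Theorem \ref{limit}. Sufficiency in (ii), together with \eqref{IF}, follows from Lemma \ref{shell}.

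For necessity we take $g$ real, and begin with an observation about any limit $\Lambda$ in \eqref{blow}. Disintegrate $\Lambda(dx,du)=\Lambda_x(du)\,\bar\Lambda(dx)$, where $\bar\Lambda$ is the first marginal of the finite measure $\omega\Lambda$. Put
\[
A_x(z)=\int\chi(u,z)\,\Lambda_x(du).
\]
The function $A_x$ is nondecreasing, its increments are the $\Lambda_x$-masses of intervals, and $|A_x(z)|\le(1+|z|)^2$. Also $\mathcal B(g)=\int g(x)A_x(Z(x))\,\bar\Lambda(dx)$. Let $\mathcal E$ be the closure of $\{\mathcal B(g):g\text{ bounded continuous}\}$ in the separable Hilbert space of square integrable functions of $Z$. The projection of $A_x(Z(x))$ on $\mathcal E^\perp$ integrates to zero against every $g\,d\bar\Lambda$. Hence
\begin{equation}\label{span}
A_x(Z(x))\in\mathcal E\quad\text{for $\bar\Lambda$-almost every }x .
\end{equation}

(i) Suppose that $\mu(t)/t$ is unbounded. By monotonicity of $\mu$, so is $\sqrt n\,\mu(n^{-1/2})$. Consider the subsequence on which this quantity exceeds all its earlier values. Along it, $\mu(t)\le2t\sqrt n\,\mu(n^{-1/2})$ for all $t\ge n^{-1/2}$, once $n$ is large. Put $v_n=1/\mu(n^{-1/2})$. By \eqref{dyadic}, $v_ns_n$ is bounded. Along a further subsequence, \eqref{blow} holds with $c_0=0$ and $\Lambda\{|u|\le1\}\ge1$.

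If $\sqrt n(\Pi_n-\Pi)$ were bounded in probability for every $g$, Theorem \ref{limit} would give $\mathcal E=\{0\}$. The variable $Z(x)$ has full support, so \eqref{span} and monotonicity would give $A_x\equiv0$ for almost every $x$. Then $\Lambda=0$, which is a contradiction.

(ii) By (i), $\mu(t)=O(t)$, and in particular $P(C_a)=0$. Take $v_n=\sqrt n$ and any subsequential limit $\Lambda$. By assumption, $Gg_a+\mathcal B(g)$ is centred normal, with a law that does not depend on the subsequence. Replace $g$ by $g\cdot(1-j|D-a|)_+$ and let $j\to\infty$. This leaves $\mathcal B(g)$ unchanged and sends $Gg_a$ to zero. So $\mathcal B(g)$ is itself centred normal, with a variance that does not depend on the subsequence.

Every element of $\mathcal E$ is therefore centred normal. By \eqref{span}, for almost every $x$ the nondecreasing function $A_x$ maps a nondegenerate centred normal variable to a centred normal variable. Comparing quantile functions shows that $A_x$ is linear. Thus $\Lambda=\nu\otimes du$ for a finite measure $\nu$ on $C_a$, and
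\[
\E\mathcal B(g)^2=\iint g(x)g(y)\,P(\psi_x\psi_y)\,\nu(dx)\,\nu(dy).
\]
By polarization, the measure $P(\psi_x\psi_y)\,\nu(dx)\nu(dy)$ does not depend on the subsequence. The function $P(\psi_x\psi_y)$ is positive near the diagonal of the compact set $C_a\times C_a$. So $\nu(E)^2$ is determined for all Borel sets $E$ of small diameter, and this determines $\nu$. Hence $\Lambda_n\to\nu\otimes du$ along the whole sequence. This gives $\nu_t^\pm\to\nu$ along $t=n^{-1/2}$. The measures $t\nu_t^\pm$ increase with $t$, so the convergence holds for all $t\downarrow0$.
\end{proof}

\subsection{Smooth depths and critical levels}

Let $\X=\R^d$, and let $P$ have a density $f$ that is continuous near $C_a$. Suppose that $D$ is $\mathcal C^1$ near $C_a$. Suppose also that $D$ is $\mathcal C^3$ near each critical point $x\in C_a$, with $\det\nabla^2D(x)\ne0$. At such a point put $w(x)=f(x)|\det\nabla^2D(x)|^{-1/2}$. Let $\nu_0$ be the measure with density $f/\|\nabla D\|$ with respect to surface measure on the non-critical part of $C_a$.

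\begin{cor}\label{morse}
In this setting, assume \textbf{(A1)} to \textbf{(A3)}.
\begin{itemize}
\item[(a)] If $C_a$ contains no critical point, or if $d\ge3$, then $\sqrt n(\Pi_n-\Pi)$ converges in law to the normal vector $Y=Gg_a+\int gZ\,d\nu_0$.
\item[(b)] If $d=2$ and the critical points in $C_a$ are local extrema, then $\sqrt n(\Pi_n-\Pi)$ converges in law to
\[
Y+2\pi\sum_{\text{maxima }x\in C_a}w(x)g(x)Z_+(x)-2\pi\sum_{\text{minima }x\in C_a}w(x)g(x)Z_-(x).
\]
\item[(c)] If $d=2$ and $C_a$ contains a saddle point, then
\[
\frac{\sqrt n}{\log n}(\Pi_n-\Pi)\quad\text{converges in law to}\quad\sum_{\text{saddles }x\in C_a}w(x)g(x)Z(x).
\]
\end{itemize}
\end{cor}

\begin{proof}
We compute the measures in Lemma \ref{shell} with a partition of unity. Near a non-critical point, $D$ can be used as one of the coordinates. The change of variables formula then shows that both $\nu_t^+$ and $\nu_t^-$ converge there to $\nu_0$.

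The compact set $C_a$ contains finitely many critical points. Near each of them, the Morse lemma gives $\mathcal C^1$ coordinates in which $D=a+q(y)$, with $q(y)=\frac12\sum_i\pm y_i^2$. In these coordinates $P$ has a continuous density, equal to $w(x)$ at the origin.

The form $q$ has no critical point in the annulus $\{1/2\le\|y\|\le1\}$. So $\{|q|\le t\}$ meets this annulus in volume at most $Ct$, for all $t>0$. If $d\ge3$, scaling and summing over dyadic annuli shows that $\{\|y\|\le r,\ |q|\le t\}$ has volume at most $Cr^{d-2}t$. Small neighbourhoods of the critical points thus have uniformly small $\nu_t^\pm$-mass. It follows that $\nu_0$ is finite and $\nu^\pm=\nu_0$, which proves (a).

Now let $d=2$. A local extremum is an isolated point of $C_a$, and near it $\{|q|<t\}$ has area $2\pi t$. So a maximum adds $2\pi w(x)\delta_x$ to $\nu^-$, and a minimum adds the same mass to $\nu^+$. This proves (b).

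At a saddle, a rotation gives $q=y_1y_2$. For $t<r^2$, each of the sets $\{0\le q<t\}$ and $\{-t\le q<0\}$ meets $[-r,r]^2$ in area $2t(1+\log(r^2/t))$. For each fixed $r$, the set $\{|D-a|\le t\}$ has mass $O(t)$ outside these squares. Hence $\nu_t^\pm/\log(1/t)\to2\sum w(x)\delta_x$, the sum being over the saddles. Since $v_n=2\sqrt n/\log n$, this proves (c).
\end{proof}

\begin{remark}
For the spatial depth with $d\ge2$ and any bounded continuous density, case (a) holds at every level $a\in(0,1)$. Indeed, the Jacobian of $\theta$ is
\[
\theta'(x)=\int\|z\|^{-1}\big(\mathrm{Id}-S(z)S(z)^\top\big)f(x-z)\,dz,
\]
which is continuous and positive definite. So $\nabla D=-2\theta'\theta$ vanishes only where $D=1$.
\end{remark}

\subsection{Other density estimators}

Finally we turn to the setting of \cite{CFMP}. There $g(x)=x$, the data may be dependent, and $\Pi_n=\int x\,\I{D_n\ge a}\hat f_n\,dx$ for an arbitrary density estimator $\hat f_n$. Their assumptions (i) to (iii) enter through the joint weak convergence assumed below, with $r_n=\sqrt{a_n}$. In this subsection $u_n$, $\Lambda_n$ and \eqref{blow} are defined with $r_n\to\infty$ in place of $\sqrt n$.

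\begin{prop}\label{other}
Let $D$ be continuous. Suppose that $\mathcal K=\{D\ge a-\delta\}$ is compact for some $\delta>0$, and contains $\{D_n\ge a\}$ with probability tending to one. Assume that $r_n(D_n-D,\hat f_n-f)$ converges weakly, in the uniform norm on $\mathcal K$, to a continuous process $(Z,\beta)$. Assume also that \eqref{blow} holds, that $\PP(u+Z(x)=0)=0$ for $\Lambda$-almost every $(x,u)$, and that either $c_0=0$ or $C_a$ is Lebesgue null. Then $v_n(\Pi_n-\Pi)$ converges in law to
\[
c_0\int_{\{D\ge a\}}x\,\beta(x)\,dx+\int x\,\chi(u,Z(x))\,\Lambda(dx,du).
\]
\end{prop}

\begin{proof}
Put $(z_n,\beta_n)=r_n(D_n-D,\hat f_n-f)$. With probability tending to one,
\[
v_n(\Pi_n-\Pi)=\frac{v_n}{r_n}\int_{\mathcal K}x\,\I{D+z_n/r_n\ge a}\,\beta_n\,dx+\int_{\mathcal K\times\R^*}x\,\chi(u,z_n(x))\,d\Lambda_n .
\]
By Fubini's theorem, $\Lambda\{u+Z(x)=0\}=0$ almost surely. By the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}, it suffices to treat deterministic sequences $(z_n,\beta_n)$ that converge uniformly to a continuous pair $(z,\beta)$ with $\Lambda\{u+z(x)=0\}=0$.

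The first term then converges by dominated convergence. In the second term the integrands are uniformly bounded and vanish for large $|u|$. They converge uniformly near each point where $u+z(x)\ne0$, and their limit is continuous at such points. Since $\Lambda_n\to\Lambda$, the second term converges as well.
\end{proof}

The computation of $\Lambda$ in Corollary \ref{morse} involves only $D$ and $f$, so its three cases carry over to this setting. In each of them $\Lambda$ has no atoms in $u$, and the condition on $u+Z(x)$ holds automatically. The smoothness hypotheses of \cite{CFMP} give $\nabla D\ne0$ on $C_a$, which is case (a). Writing $\nu_0$ in their radial coordinates then recovers the limit in their Theorem 13.

\begin{thebibliography}{99}\small

\bibitem{CSA} Q. Chen, V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Advances in Neural Information Processing Systems} 35.

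\bibitem{CCKK} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.

\bibitem{CFL} V. Chernozhukov, I. Fern\'andez-Val and Y. Luo (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. \emph{Econometrica} 86, 1911--1938.

\bibitem{CFMP} A. Cholaquidis, R. Fraiman, L. Moreno and G. Perera (2025). Depth based trimmed means. arXiv:2505.03523.

\bibitem{DZ} H. Deng and C.-H. Zhang (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 3643--3671.

\bibitem{DW} L. Devroye and T. Wagner (1979). Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25, 202--207.

\bibitem{Du} L. D\"umbgen (1992). Limit theorems for the simplicial depth. \emph{Statist. Probab. Lett.} 14, 119--128.

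\bibitem{Ko} Y. Koike (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. \emph{Jpn. J. Stat. Data Sci.} 4, 257--297.

\bibitem{Li} R. Y. Liu (1990). On a notion of data depth based on random simplices. \emph{Ann. Statist.} 18, 405--414.

\bibitem{M04} J.-C. Mass\'e (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. \emph{Bernoulli} 10, 397--419.

\bibitem{M09} J.-C. Mass\'e (2009). Multivariate trimmed means based on the Tukey depth. \emph{J. Statist. Plann. Inference} 139, 366--384.

\bibitem{St} S. M. Stigler (1973). The asymptotic distribution of the trimmed mean. \emph{Ann. Statist.} 1, 472--477.

\bibitem{Stu} G. Stupfler (2016). On the weak convergence of the kernel density estimator in the uniform topology. \emph{Electron. Commun. Probab.} 21.

\bibitem{Tu} J. W. Tukey (1975). Mathematics and the picturing of data. \emph{Proceedings of the International Congress of Mathematicians}, vol. 2, 523--531.

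\bibitem{VW} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{VZ} Y. Vardi and C.-H. Zhang (2000). The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA} 97, 1423--1426.

\bibitem{Z02} Y. Zuo (2002). Multivariate trimmed means based on data depth. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods} (Y. Dodge, ed.). Birkh\"auser.

\bibitem{Z06} Y. Zuo (2006). Multidimensional trimming based on projection depth. \emph{Ann. Statist.} 34, 2211--2251.

\bibitem{ZCH} Y. Zuo, H. Cui and X. He (2004). On the Stahel--Donoho estimator and depth-weighted means of multivariate data. \emph{Ann. Statist.} 32, 167--188.

\end{thebibliography}

\end{document}
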